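# One Plant Is Nearly Worst-Case at Most States: Self-Triggered Control under Uncertainties that Drive Three Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask what self-triggered control (STC) loses when an unknown but fixed nonlinearity is abstracted by a differential inclusion (DI). The DI picks a new worst case for every sampled state, whereas a plant has one nonlinearity for all of them. We consider uncertainties that depend on the full state, have no prescribed Lipschitz bound, and drive at least three integrators of a normal form. One scalar uncertainty in a third-order chain suffices. We prove that a single real-analytic plant then reproduces any measurable assignment of disturbances to sampled states, on a finite horizon, up to a small error and outside a set of small probability. Consequently, for all but countably many triggering thresholds, the worst-case inter-sampling times of the DI are almost everywhere the limit of those of single plants. If the normal form covers the whole state, one plant also reproduces, from most initial states, prescribed finite runs of region-based STC whose samples avoid region boundaries. An example shows that the approximation can fail in the plane, for uncertainties that depend only on positions, and under a fixed Lipschitz bound.

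## 1 Introduction

Control loops that share a network should sample no more often than necessary. Event-triggered control (ETC, e.g. [1]) samples when a monitored triggering function reaches zero. Self-triggered control (STC) avoids the monitoring by predicting that instant from the last sample. The states that share an inter-sampling time form an *isochronous manifold* [2], and region-based STC [3] uses approximations of these manifolds to divide the state space into regions with uniform inter-sampling times.

When the model is uncertain, the prediction must hold for every admissible plant. Robust samplers are designed, for instance, in [4], [5], while [6] learns the dynamics from data. In [7], Delimpaltadakis and Mazo extend region-based STC to uncertain systems. They replace the unknown nonlinearities by arbitrary bounded signals, and define inter-sampling times and isochronous manifolds through the worst solution of the resulting differential inclusion (DI).

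This step appears conservative for two reasons. A fixed nonlinearity cannot vary in time. More importantly, the DI selects its worst case separately at each sampled state. Worst-case trajectories from different states pass through the same points with different values of the uncertainty, which no function of the state can do. Hence the following question: *do the isochronous manifolds of the DI resemble those of any one plant, or are they only an envelope of many?*

Here, we show that they are approached, in measure, by those of single plants. We assume that the uncertainty may depend on the full state, has no prescribed Lipschitz bound, and drives at least three integrators. The size of the uncertainty plays no role.

To our knowledge, the question has not been studied. The closest results concern the expressive power of flows. Arbitrary maps can be approximated in $L^p$ by diffeomorphisms [8] and by flows of *time-varying* vector fields [9], [10]. In dimension at least three, generalized incompressible flows can be approximated by smooth time-varying ones [11]. For *time-invariant* fields, one can interpolate finitely many points [12], [13] and transport suitable densities onto each other [14], while uniform approximation is obstructed [13]. We prescribe the entire trajectories of a continuum of states with one time-invariant function. This function is bounded and may be scalar, and it acts against a drift that depends on a held sample which it cannot see.

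The construction borrows three ideas. Small cells are compressed before being transported, as in [10]. Curves are separated by general position, as in [12]. They are then tracked by the extremal shift rule of [15].

For the class of systems above, our contributions are:

- a realization theorem, by which one plant approximately simulates a separately chosen disturbance at most sampled states (Theorem 4.5);
- an identity between the probability that an STC scheme samples late on the DI and its supremum over single plants, together with convergence of inter-sampling times for all but countably many thresholds (Theorem 5.1);
- a closed-loop version for finitely many samples of region-based STC, when the normal form covers the whole state and samples avoid region boundaries (Theorem 5.2);
- an example showing that dimension three, dependence on the full state, unrestricted Lipschitz constants and the exceptional set cannot be dropped in general (Proposition 6.1).

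## 2 Notation and Preliminaries

### 2.1 Notation

The Euclidean norm is $|\cdot|$, and $\operatorname{sat}(u):=u/\max\{1,|u|\}$. The closed $\rho$-neighbourhood of a set $\Gamma$ is $\mathcal N_\rho(\Gamma)$. A Lipschitz map from a subset of $\mathbb R^n$ into a compact convex set has a Lipschitz extension to $\mathbb R^n$ with values in that set: extend each component, then project. We use this without further mention.

### 2.2 Uncertain ETC Systems and Differential Inclusions

Between two samples, the state $\zeta\in\mathbb R^n$ obeys
$$\dot\zeta=F(\zeta,x,d):=f(\zeta,x)+G(\zeta)d,\qquad d\in\Delta\subset\mathbb R^m, \tag{1}$$
where $x$ is the held sample and $f$ includes the feedback law. The term $d$ has two interpretations.

- A *signal* is a measurable function of time with values in $\Delta$. The solution with $\zeta(0)=x$ is denoted by $\zeta(t;x,d)$. These are the solutions of the DI $\dot\zeta\in F(\zeta,x,\Delta)$.
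- A *plant* is a Lipschitz map $g:\mathbb R^n\to\Delta$. The solution with $d=g(\zeta)$ and $\zeta(0)=x$ is denoted by $\zeta_g(t;x)$.

Given a triggering function $\phi$ and a signal $d$, let
$$\tau_d(x):=\inf\big\{t>0:\ \phi\big(\zeta(t;x,d),\,x-\zeta(t;x,d)\big)\ge0\big\}.$$
Define $\tau_d^+(x)$ in the same way with a strict inequality, and define $\tau_g,\tau_g^+$ using $\zeta_g$. The worst-case times are
$$\tau(x):=\inf_d\tau_d(x),\qquad \tau^+(x):=\inf_d\tau_d^+(x).$$
The function $\tau$ is the inter-sampling time of the DI from [7], and its level sets are the isochronous manifolds. Trajectories of plants solve the DI, so
$$\tau\le\tau_g\le\tau_g^+,\qquad \tau^+\le\tau_g^+. \tag{2}$$

### 2.3 Self-Triggered Control

An STC scheme is a Borel function $\tau^\downarrow:\mathbb R^n\to(0,\infty)$. It samples at $t_0=0$ and $t_{l+1}=t_l+\tau^\downarrow(\zeta(t_l))$, and the held sample is reset to $\zeta(t_l)$ at $t_l$. We call the closed-loop trajectory a *run*.

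The scheme is *late* at $x$ for the plant $g$ if $\tau^\downarrow(x)>\tau_g^+(x)$, i.e. if $\phi$ becomes positive before the next sample. It is late for the DI if $\tau^\downarrow(x)>\tau^+(x)$. It is *region-based* if it takes finitely many values, and its level sets are then called regions.

## 3 Problem Statement

**Definition 3.1 (Normal form).** System (1) is in *normal form of order $k$* if $\zeta=(y,z)\in\mathbb R^k\times\mathbb R^{n-k}$ and
$$\dot y=Ay+Bv,\qquad v=V(\zeta,x,d):=a(\zeta,x)+b(\zeta)d. \tag{3}$$
Here $(A,B)$ consists of chains of integrators, one for each component of $v$, and $b$ has a bounded Lipschitz right inverse $b^\dagger$. We call $y$ the *output* and $v$ the *virtual input*. The dynamics of $z$ are arbitrary.

Moving the bottom variable of a chain into $z$ lowers the order by one. Thus any order $k\ge3$ implies order three, for which there are three types:
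$$\text{I: }\dot y=(v_1,v_2,v_3),\qquad \text{II: }\dot y=(y_2,v_1,v_2),\qquad \text{III: }\dot y=(y_2,y_3,v).$$

Sampled states are weighted by a Borel probability measure $\nu$ on $\mathbb R^n$.

**Assumption 1.** In Sections 4 and 5 we assume the following.

1. The maps $f$ and $G$ are Lipschitz, and $G$ is bounded.
2. The set $\Delta$ is compact and convex, with non-empty interior.
3. The function $\phi$ is continuous, and $\phi(x,0)<0$ for all $x$.
4. System (1) is in normal form of order three.
5. The hyperplane $\{y_2=0\}$ is $\nu$-null, e.g. because $\nu$ has a density.

We fix $L\ge1$ that bounds $b^\dagger$ and is a Lipschitz constant of $F$ and $V$ in each argument, for $d\in\Delta$.

**Problem Statement.** Determine whether a single plant can approximate the trajectories, the inter-sampling times and the sampling sequences of the DI, simultaneously at all states outside a set of arbitrarily small measure.

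**Remark 1.** Item 4 covers a scalar uncertainty in a chain of three or more integrators (type III). It also covers mechanical systems with two independent uncertain forces (type II), and arbitrary dynamics with three independent additive uncertainties (type I). Locally Lipschitz nonlinear terms can be composed with the projection onto a large ball, which gives item 1 without changing trajectories inside the ball.

## 4 Realizing Disturbances by a Single Plant

In this section, we construct a plant that first gathers most states at finitely many points and then carries them along thin disjoint tubes. Three lemmas provide the curves, the tubes and the gathering mechanism.

### 4.1 Trajectories in General Position

Consider a solution $\zeta^0$ of (1) on a compact interval, with held sample $x^0$, a Lipschitz signal $d^0$ valued in $\operatorname{int}\Delta$, and virtual input $v^0$. Given an initial state, a held sample $x$ and Lipschitz functions $d^1,v$, solve (1) with
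$$d=d^1+b^\dagger(\zeta)\big(v-V(\zeta,x,d^1)\big). \tag{4}$$
The solution has virtual input $v$, and $(\zeta,d)$ depends continuously on the data in the uniform norm. For the original data, with $d^1=d^0$ and $v=v^0$, we recover $(\zeta^0,d^0)$. Hence all nearby data are realized by Lipschitz signals valued in $\operatorname{int}\Delta$. Unless stated otherwise, we take $d^1=d^0$.

For a normal form of order $k$, let $\Pi$ be the space of polynomial virtual inputs of degree at most $2k$ that vanish at $0$. Let $y_\pi$ solve $\dot y=Ay+B\pi$ with $y_\pi(0)=0$.

**Lemma 4.1 (General position).** *Let $k\ge3$, let $y:[0,T]\to\mathbb R^k$ be Lipschitz, and let $\Gamma$ be a finite union of points and Lipschitz curves.*

1. *For $t>0$, the map $\pi\mapsto(y_\pi(t),\pi(t))$ is onto.*
2. *For almost every $\pi\in\Pi$, the curve $y+y_\pi$ avoids $\Gamma$ on $(0,T]$. If $y$ is polynomial, it is also injective and has non-zero velocity there. For almost every $\pi$ in the subspace $\{y_\pi(T)=0\}$, it avoids $\Gamma$ on $(0,T)$.*
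3. *Let $\pi$ be uniformly distributed in a ball, and fix $t_h\in(0,T)$ and $M>0$. There is a $C$ such that, for every $M$-Lipschitz curve on $[0,1]$ and every $\rho>0$, the arc $(y+y_\pi)([t_h,T])$ comes within $\rho$ of that curve with probability at most $C\rho$.*

*Proof.* See Appendix. ∎

In the rest of this section, $k=3$.

### 4.2 Tubes

A plant has no clock and does not know the held sample. The next lemma shows that it can nevertheless keep nearby trajectories in an arbitrarily thin tube.

**Definition 4.2 (Reference).** A *reference* is a solution $\bar\zeta=(\bar y,\bar z)$ of (1) on $[-1,T+2]$ with a held sample $\bar x$, a Lipschitz signal $\bar d$ and a polynomial virtual input. For $c\in(0,1)$, it is *$c$-regular* if on $[0,T+1]$
$$|\dot{\bar y}|>c,\qquad |\dot{\bar\zeta}|<1/c,\qquad \operatorname{dist}(\bar d,\mathbb R^m\setminus\Delta)>c.$$

**Lemma 4.3 (Tube).** *Given $T,c,\epsilon$, there is a $\beta>0$ with the following property. Consider a $c$-regular reference with $\bar y$ injective on $[0,T+1]$. For all $\rho$ below some $\rho_0>0$, there is a Lipschitz map $\kappa:\mathcal N_{2\rho}(\bar y([0,T+1]))\to\Delta$ such that:*

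1. *$|\kappa(y)-\bar d(0)|\le\epsilon$ whenever $|y-\bar y(0)|\le4\rho$.*
2. *Let $\dot\zeta=F(\zeta,x,\kappa(y))$, with*
$$|\zeta(0)-\bar\zeta(0)|+|x-\bar x|\le\beta,\qquad y(0)-\bar y(0)\perp\dot{\bar y}(0),\qquad |y(0)-\bar y(0)|\le\tfrac12\rho e^{-T}.$$
*Then the solution exists on $[0,T]$. For each such $t$, we have $|\zeta(t)-\bar\zeta(t)|\le\epsilon$, and $|y(t)-\bar y(\theta)|<\rho$ for some $\theta\in[t/2,T+1]$.*

*One $\rho_0$ serves any compact family of such references that is parametrized continuously by the coefficients of the virtual input.*

*Proof.* See Appendix. ∎

Note that $\beta$ does not depend on $\rho$. Thus states with different held samples can share one tube, however thin it is.

### 4.3 Gathering States at Outlets

**Lemma 4.4 (Capture).** *Let $x^*=(y^*,z^*)$, $d^*\in\operatorname{int}\Delta$ and $\epsilon>0$. Suppose that $u:=Ay^*+BV(x^*,x^*,d^*)$ has $u_1\ne0$. Then every sufficiently small open ball $U$ centred at $x^*$ has the following property.*

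*Let $K\subset U$ be compact, $\mu\in(0,1/6)$, $t_c>0$, and let $O'\subset\mathbb R^3$ be finite. There exist a compact $K'\subseteq K$ with $\nu(K')\ge(1-6\mu)\nu(K)$, a finite set $O\subset\mathbb R^3\setminus O'$ of "outlets" with $O\times\{z^*\}\subset U$, and a $D>0$, for which the following holds. For every $\delta>0$ there is a plant with values within $\epsilon$ of $d^*$, whose trajectory from each $x\in K'$ satisfies*
$$|y(t_x)-o|\le\delta,\qquad |y(0)-o|\ge D,\qquad \operatorname{dist}\big(y([0,t_x]),O\setminus\{o\}\big)\ge D$$
*for some $o\in O$ and $t_x\le t_c$.*

*Proof.* See Appendix. ∎

### 4.4 The Realization Theorem

**Theorem 4.5.** *Let Assumption 1 hold, let $T,\eta>0$, and let $x\mapsto d_x$ be a Borel map from $\mathbb R^n$ to $L^1([0,T];\Delta)$. There is a real-analytic plant $g$ such that*
$$\nu\Big\{x:\ \max_{0\le t\le T}|\zeta_g(t;x)-\zeta(t;x,d_x)|>\eta\Big\}<\eta.$$

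*Proof.* See Appendix. ∎

The difficulty is that the tubes cross the very region in which states are being gathered, so they may intercept states bound for other outlets. The order of the choices resolves this. The outlets are fixed first, and the curves leaving them are made random. By Lemma 4.1, a tube of radius $\rho$ meets a given path with probability $O(\rho)$, uniformly over paths of bounded speed. Hence $\rho$ can be fixed before the gathering field, which is then made accurate enough to feed tubes of that radius. In the plane, this probability would not tend to zero.

## 5 Isochronous Manifolds and Traffic of a Single Plant

### 5.1 Inter-Sampling Times

Assigning to each state a nearly worst-case signal gives the following result.

**Theorem 5.1.** *Under Assumption 1, there is a sequence of real-analytic plants $g_l$ with the following properties.*

1. *$\tau^+_{g_l}\to\tau^+$ $\nu$-almost everywhere.*
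2. *For every STC scheme,*
$$\sup_g\nu\{\tau^\downarrow>\tau_g^+\}=\lim_{l\to\infty}\nu\{\tau^\downarrow>\tau_{g_l}^+\}=\nu\{\tau^\downarrow>\tau^+\}. \tag{5}$$
3. *If $\tau=\tau^+$ $\nu$-almost everywhere, then $\tau_{g_l}\to\tau$ $\nu$-almost everywhere. In that case, for every $t$, the sets $\{\tau_{g_l}\ge t\}$ and $\{\tau\ge t\}$ differ by a set whose measure tends to zero.*

*The hypothesis of item 3 holds for the triggering function $\phi-c$, for all but countably many $c\ge0$.*

*Proof.* See Appendix. ∎

Identity (5) exchanges two quantifiers. Suppose that, for each plant, a scheme is late with probability at most $\alpha$. The set of late states may depend on the plant. By (5), there is nevertheless one set of probability at least $1-\alpha$ on which the scheme is safe against all plants and all time-varying disturbances. Item 3 adds that, for some plants, even exact knowledge of the nonlinearity barely enlarges the sets delimited by the isochronous manifolds of [7].

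### 5.2 Traffic of Region-Based STC

After each sample the input jumps, and Theorem 4.5 no longer applies. However, if the whole state is in normal form, the first interval can be used to gather the second samples near finitely many points.

Fix a region-based scheme with largest value $\bar\tau$, and an integer $N\ge1$. Call a run *clean* if $\zeta(t_0),\dots,\zeta(t_{N-1})$ lie in the interiors of their regions.

**Theorem 5.2.** *Let Assumption 1 hold, let (1) be in normal form of order $n$, and let $\nu$ have a density. Let $x\mapsto d_x\in L^1([0,N\bar\tau];\Delta)$ be Borel, and suppose that the run from $x$ under $d_x$ is clean for $\nu$-almost every $x$.*

*Then, for every $\eta>0$, there is a real-analytic plant with the following property. For all $x$ outside a set of measure less than $\eta$, its run from $x$ has the same first $N$ inter-sampling times as the run under $d_x$, and stays within $\eta$ of that run on $[0,t_N]$.*

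*Proof.* See Appendix. ∎

**Remark 2.** If almost every state has a clean run, one may prescribe at each state a clean run with the smallest possible $t_N$. One plant then produces this heaviest traffic from most initial states at once.

## 6 Example

The following example shows the limits of the results. Consider the monitoring problem
$$\dot\zeta=d,\qquad |d|\le1,\qquad \phi=|x-\zeta|^2-\tfrac12|\zeta|^2-\tfrac72, \tag{6}$$
with $\zeta\in\mathbb R^n$ and $n\ge2$. The triggering function is of the mixed type used in [4], [7]. With $w=\zeta-x$, it reads
$$\phi=\tfrac12|w|^2-x^\top w-\tfrac12|x|^2-\tfrac72.$$
The worst signal is therefore the constant $-\hat x$, where $\hat x:=x/|x|$, and
$$\tau(x)=\tau^+(x)=\sqrt{2|x|^2+7}-|x|.$$
In particular, the unit sphere lies in the isochronous manifold of time $2$. All worst-case trajectories from it pass through the origin.

Let $\delta>0$ be small, let $\nu$ be uniform on the shell $\mathcal S=\{1-\delta\le|x|\le1+\delta\}$, and let $\tau^\downarrow\equiv2+2\delta$. Since $\tau$ is 1-Lipschitz, this scheme is late for the DI on all of $\mathcal S$. Let $p(g)$ be the probability that it is late for the plant $g$.

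**Proposition 6.1.** *For sufficiently small $\delta$:*

1. *If $n\ge3$, then $\sup_g p(g)=1$. If $n=2$, then $\sup_g p(g)=O(\sqrt\delta)$.*
2. *For no plant is the scheme late on the whole unit sphere. Over the plants with any fixed Lipschitz bound, $\sup p(g)<1$.*
3. *Let $n\ge3$, and add a position $\xi$ with $\dot\xi=\zeta$, initially uniform in the unit ball and independent of $\zeta$. Then $\sup_g p(g)=1$, but $p(g)=O(\delta^{n/2-1})$ uniformly over plants that depend only on $\xi$.*

*Proof.* See Appendix. ∎

Thus, for the same equations and triggering function, the DI is exact in the sense of (5) in dimension three and arbitrarily conservative in dimension two.

## 7 Conclusions

In this work, we have compared the DI abstraction of [7] with the individual plants that it covers. When a full-state uncertainty drives three integrators and has no prescribed Lipschitz bound, one plant is nearly worst-case at most states. Improving on the DI for all plants then requires more information, such as a Lipschitz bound or a restriction on the arguments of the uncertainty.

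Several points remain open. The normal form is a sufficient condition, and we have not characterized the systems for which (5) holds. In particular, the planar example of [7], whose uncertainties have one argument each, is not covered. We give no estimate of the Lipschitz constant needed for a given accuracy. Finally, Theorem 5.2 does not treat infinite horizons or several consecutive ETC events.

## Appendix

### Proof of Lemma 4.1

In a chain of length $j\le k$, the response to $\pi$ is $(H,\dot H,\dots,H^{(j-1)})$ and the input is $H^{(j)}$. Here $H$ is $t^{j+1}$ times an arbitrary polynomial of degree at most $2k-1$. By Hermite interpolation, for distinct $s,t>0$ the maps
$$\pi\mapsto(y_\pi(t),\pi(t)),\qquad \pi\mapsto\dot y_\pi(t),\qquad \pi\mapsto(y_\pi(s),y_\pi(t))$$
are onto. This proves item 1.

Let $\Phi(s,t,\pi)\in\mathbb R^k$ be Lipschitz, with $(s,t)$ in a compact set and $\pi$ in a ball. Suppose that it is affine in $\pi$ with surjective linear part. For fixed $(s,t)$, the set $\{\pi:|\Phi|\le\rho\}$ has measure $O(\rho^k)$, uniformly in $(s,t)$. Using a $\rho$-net of $O(\rho^{-2})$ points $(s,t)$, we obtain
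$$\operatorname{meas}\big\{\pi:\ \min_{s,t}|\Phi(s,t,\pi)|\le\rho\big\}\le C\rho^{k-2},\qquad \rho\le1.$$
The constant depends only on the domains, the Lipschitz constant and the linear part.

Write $Y=y+y_\pi$. Taking $\Phi=Y(t)-\gamma(s)$, for a Lipschitz curve $\gamma$, gives item 3. For item 2, apply the estimate to $Y(t)-\gamma(s)$, to $Y(t)-Y(s)$ with $s\ne t$, and to $\dot Y(t)$. Let $\rho\to0$ and exhaust the parameter domains by compact sets. The argument also applies on $\{y_\pi(T)=0\}$, where $\pi\mapsto y_\pi(t)$ is still onto for $0<t<T$. ∎

### Proof of Lemma 4.3

Define
$$\Lambda=2L\Big(1+L^2+\frac8{c^2}\Big),\quad \gamma_1=\frac{c^2\min\{1,\epsilon\}}{32L(T+1)},\quad \gamma_0=\gamma_1e^{-\Lambda(T+2)},\quad \beta=\frac{\gamma_0}{2L}.$$
Injectivity and $c$-regularity persist on a slightly larger interval than $[0,T+1]$. For small $\rho$, each $y$ within $4\rho$ of $\bar y([0,T+1])$ has a unique nearest point $\bar y(\theta(y))$ on the larger arc, and $\theta(y)$ is smooth. The error $\tilde y:=y-\bar y(\theta)$ is orthogonal to $\bar y'(\theta)$. We also require $\rho\le\gamma_0$ and $\rho\max|\bar y''|\le c\gamma_0$.

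Put $\sigma=\rho^2e^{-2T}/4$, $\gamma=\gamma_0e^{\Lambda\theta}\le\gamma_1$, and
$$\kappa(y):=\bar d(\theta)-\gamma\,b^\dagger(\bar\zeta(\theta))\operatorname{sat}(B^\top\tilde y/\sigma).$$
Then $|\kappa-\bar d(\theta)|\le L\gamma_1\le\min\{c,\epsilon/2\}$. Hence $\kappa$ takes values in $\Delta$, and item 1 holds for small $\rho$. All these restrictions on $\rho$ are uniform over compact families of references.

For item 2, let $E:=|\zeta-\bar\zeta(\theta)|+|x-\bar x|$. Initially $\theta=0$. Consider the maximal subinterval of $[0,T]$, starting at $0$, on which
$$|\tilde y|<\rho,\qquad LE<\gamma,\qquad \theta<T+1. \tag{7}$$
There, the term $w:=V(\zeta,x,\kappa)-V(\bar\zeta(\theta),\bar x,\kappa)$ satisfies $|w|\le LE<\gamma$. Since $\|A\|,\|B\|\le1$,
$$\dot y=\bar y'(\theta)+R,\qquad R=A\tilde y+B\big(w-\gamma\operatorname{sat}(B^\top\tilde y/\sigma)\big),\qquad |R|\le3\gamma.$$

First, differentiating $\tilde y^\top\bar y'(\theta)=0$ gives
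$$|\dot\theta-1|=\frac{|\bar y'^\top R+\tilde y^\top\bar y''|}{|\bar y'|^2-\tilde y^\top\bar y''}\le\frac{8\gamma}{c}\le\frac1{4(T+1)}.$$
Thus $t/2\le\theta\le T+1/4$.

Second, the product $(B^\top\tilde y)^\top(w-\gamma\operatorname{sat}(B^\top\tilde y/\sigma))$ is non-positive if $|B^\top\tilde y|\ge\sigma$, and at most $\sigma$ otherwise. Therefore
$$\tfrac{d}{dt}|\tilde y|^2=2\tilde y^\top R\le2(|\tilde y|^2+\sigma).$$
As $|\tilde y(0)|^2\le\sigma$, this gives $|\tilde y|^2\le2\sigma e^{2T}=\rho^2/2$.

Third, almost everywhere,
$$\dot E\le LE+L^2\gamma+\frac{|\dot\theta-1|}{c}\le\Big(1+L^2+\frac8{c^2}\Big)\gamma.$$
Hence $L\dot E\le\Lambda\gamma/2\le\dot\gamma$, and so $\gamma-LE\ge\gamma_0/2$.

None of the inequalities (7) can therefore become an equality, and they hold on $[0,T]$. Finally,
$$|\zeta(t)-\bar\zeta(t)|\le E+|\theta-t|/c\le\gamma_1+8T\gamma_1/c^2\le\epsilon.\qquad∎$$

### Proof of Lemma 4.4

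*Step 1: coordinates.* Choose $\gamma>0$ such that $2L\gamma\le\epsilon$ and the ball of radius $2L\gamma$ around $d^*$ lies in $\Delta$. We use plants $d^*+b^\dagger(x^*)\tilde v(y)$. For types I, II and III, respectively, $\tilde v$ is $(0,k_q,k_p)$, $(k_q,k_p)$ or $k_p$, where $|k_q|,|k_p|\le\gamma$.

Near $y^*$, take the coordinates
$$s=\frac{y_1}{u_1},\qquad p=y_3-u_3s,\qquad q=\begin{cases}y_2-u_2s&\text{(I, II)},\\[2pt] y_2^2/(2u_1)-u_3s^2/2&\text{(III)}.\end{cases}$$
In type III we have $u_1=y_2^*$, so this is a local diffeomorphism in all cases.

For $\zeta,x\in U$, the virtual input is $V(x^*,x^*,d^*)+\tilde v+O(\operatorname{diam}U)$, and $\dot s=1+O(\operatorname{diam}U)$. For small $U$ we thus have $\dot s\ge1/2$. With primes denoting $d/ds$,
$$p'=k_p+w_p,\qquad q'=\begin{cases}k_q+w_q&\text{(I, II)},\\ p&\text{(III)},\end{cases}\qquad |w_p|,|w_q|\le\gamma/4.$$

*Step 2: cells and outlets.* Let $W\subset U$ be a compact neighbourhood of $K$. Choose $\ell\le t_c/2$ so small that all solutions from $K$ stay in $W$ for time $2\ell$. Then choose $h\in(0,1)$ with
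$$\sqrt h<\mu\gamma,\qquad h/\gamma+16\sqrt h\le\mu\ell,$$
and put $r=h^{3/2}$. Given offsets $s_0,p_0,q_0$ and integers $i,j$, set
$$p_j=p_0+jh,\qquad P=p-p_j,\qquad Q=q-q_0-ir-\iota p_js,$$
where $\iota=1$ in type III and $\iota=0$ otherwise.

The *cell* $(i,j)$ is the set $\{|P|\le(1-\mu)h/2,\ |Q|\le(1-\mu)r/2\}$. The cells are closed and pairwise disjoint. Let $K'$ consist of the points of $K$ that satisfy, for some cell,
$$|P|\le(\tfrac12-\mu)h,\qquad |Q|\le(\tfrac12-\mu)r,\qquad \operatorname{dist}(s,s_0+\ell\mathbb Z)\ge\mu\ell.$$
For uniformly random offsets, each point of $K$ belongs to $K'$ with probability $(1-2\mu)^3\ge1-6\mu$. We can therefore fix offsets such that $\nu(K')\ge(1-6\mu)\nu(K)$ and the planes $s\in s_0+\ell\mathbb Z$ miss $O'$.

The outlet of $x\in K'$ is the point $P=Q=0$ of its cell on the next such plane. There are finitely many outlets, and for small $\ell,h$ they lie in the $y$-projection of $W$.

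Consider the part of a cell that begins $\mu\ell$ after one plane and ends at the next. It is compact and contains no outlet other than its own. Moreover, points of $K'$ are at $s$-distance at least $\mu\ell$ from their outlets. This yields $D$, provided that trajectories remain in their cells. It remains to keep them there and to make $P,Q$ arbitrarily small from $s$-time $\mu\ell$ onwards.

*Step 3: feedback.* We define $k_q,k_p$ on the relevant cells, within the projection of $W$, and extend them with the same bound.

In types I and II, take $k_p=-\gamma\operatorname{sat}(P/\sigma)$ and $k_q=-\gamma\operatorname{sat}(Q/\sigma)$, with $\sigma$ small. Then $|P|$ and $|Q|$ decrease at rate at least $3\gamma/4$ while they exceed $\sigma$. After $s$-time $h/\gamma$, both remain at most $\sigma$.

In type III we have $Q'=P$, and we use a regularized finite-time sliding mode (cf. [16]). Let $\lambda=h^{1/4}/4$, let $\varsigma>0$ be small, and put
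$$\Sigma(Q)=\frac{\lambda Q}{(Q^2+\varsigma^2)^{1/4}},\qquad S=P+\Sigma(Q),\qquad \sigma=\frac{\lambda\sqrt\varsigma}4,\qquad k_p=-\gamma\operatorname{sat}(S/\sigma).$$
With $\Sigma_Q=d\Sigma/dQ$, on the cell we have
$$|\Sigma|\le\lambda\sqrt{|Q|}\le h/4,\qquad |\Sigma\Sigma_Q|\le\lambda^2,\qquad \sigma|\Sigma_Q|\le\lambda^2/4.$$

While $S>\sigma$, we have $P'\le-3\gamma/4$ and $P>-h/4$. This phase lasts at most $h/\gamma$, during which $Q$ moves by at most $h^2/(2\gamma)<\mu r/2$. The trajectory thus remains in its cell. The case $S<-\sigma$ is symmetric.

At $S=\sigma$,
$$S'=-\gamma+w_p+\Sigma_Q(\sigma-\Sigma)\le-\tfrac34\gamma+\tfrac54\lambda^2<0,$$
and symmetrically at $S=-\sigma$. Hence $\{|S|\le\sigma\}$ is invariant. On this set $|P|\le h/4+\sigma$, and $|Q|'\le-\frac\lambda2\sqrt{|Q|}$ whenever $|Q|\ge\varsigma$. The trajectory again remains in its cell. After a further $s$-time $4\sqrt r/\lambda=16\sqrt h$, we have $|Q|\le\varsigma$ and $|P|\le2\lambda\sqrt\varsigma$ for the rest of the passage. Taking $\varsigma$ small gives the accuracy $\delta$. ∎

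### Proof of Theorem 4.5

It suffices to prove the claim with $\eta<1$ and with fixed multiples of $\eta$ in the conclusion. Put $\omega=e^{-T}/60$.

*Step 1: reduction to finitely many pieces.* By Lusin's theorem, there is a compact set $K$ with $\nu(K)>1-\eta$ on which $x\mapsto d_x$ is continuous and $y_2\ne0$.

Fix $x^*=(y^*,z^*)\in K$. Approximate $d_{x^*}$ in $L^1$ by a Lipschitz signal valued in $\operatorname{int}\Delta$ and defined on $[-1,T+2]$. Approximate the resulting virtual input by a polynomial, and perturb it by Lemma 4.1. By (4), we obtain a $c$-regular reference, for some $c$, whose initial state and held sample are $x^*$. Its distance from $\zeta(\cdot;x^*,d_{x^*})$ on $[0,T]$ is less than $\eta$.

Let $v^*$ be its virtual input, $d^*$ its initial signal value and $u$ its initial output velocity. We may assume $u_1\ne0$. This is automatic in types II and III, and follows from a small change of $v^*$ in type I.

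Choose $\epsilon\le\eta$ such that
$$|\dot y-u|\le\omega|u|\quad\text{whenever}\quad |\zeta-x^*|,\ |x-x^*|,\ |d-d^*|\le2\epsilon. \tag{8}$$
Let $\beta$ be given by Lemma 4.3. Choose a ball $U$ around $x^*$, of radius at most $\min\{\epsilon,\beta/3\}$, for which Lemma 4.4 holds. Shrink $U$ and choose a ball $\Pi^*\subset\Pi$ around $0$ so that every reference given by (4), with held sample $x^*$, initial state in $U$ and virtual input in $v^*+\Pi^*$:

- is $c$-regular and satisfies $|\bar d(0)-d^*|<\epsilon$;
- is within $2\eta$ of $\zeta(\cdot;x,d_x)$ on $[0,T]$, for all $x\in K\cap U$.

Finitely many such balls $U_i$ cover $K$. Choose disjoint compact *pieces* $K_i\subset K\cap U_i$ of total measure greater than $1-\eta$, with disjoint compact neighbourhoods $W_i\subset U_i$. Below, starred quantities and $u,\epsilon,\beta$ refer to the piece under discussion.

Let $M$ bound the speed of all solutions from $K$ on $[0,T+1]$. Choose $t_c\le1/4$ such that $4Mt_c\le\eta$ and all solutions from $K_i$ stay in $W_i$ on $[0,4t_c]$.

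*Step 2: outlets and curves.* Apply Lemma 4.4 to the pieces in turn, with $6\mu=\eta$ and with $O'$ the set of outlets already chosen. We obtain distinct outlets $o_1,\dots,o_J$, a common $D$, and a set $K'=\bigcup K_i'$ with $\nu(K')>1-2\eta$. Let $i(j)$ be the piece of $o_j$.

To $o_j$ and $\pi_j\in\Pi^*$, associate the reference $\bar\zeta_j$ with held sample $x^*$, initial state $(o_j,z^*)$ and virtual input $v^*+\pi_j$. By Lemma 4.1, we can choose the $\pi_j$ in turn so that, on $(0,T+1]$, each $\bar y_j$ is injective and avoids all outlets and all earlier curves. The curves are then disjoint embedded arcs. This persists for all $\boldsymbol\pi=(\pi_j)$ in a product $\mathcal P$ of small closed balls.

Choose $t_h\in(0,t_c]$ such that, for all $\boldsymbol\pi\in\mathcal P$ and $t\le t_h$,
$$|\bar y_j(t)-o_j|\le D/2,\qquad |\dot{\bar y}_j(t)-u|\le\omega|u|.$$
We call $\mathcal H_j=\bar y_j([0,t_h])$ the *head* of the curve and $\mathcal T_j=\bar y_j([t_h,T+1])$ its *tail*.

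*Step 3: the plant.* Let $\boldsymbol\pi$ be uniform in $\mathcal P$, and let $C$ be a common constant in item 3 of Lemma 4.1 for all tails. Choose $\rho<\rho_0$ so small that, for all $\boldsymbol\pi\in\mathcal P$ and all pieces, distinct curves are more than $6\rho$ apart and
$$4\rho<D,\qquad 6\rho\le t_c|u|,\qquad 2CJ\rho\le\eta.$$
Now take the plants of Lemma 4.4 with $\delta=\omega\rho$. Let $g_0$ be a plant that agrees with them on the respective sets $W_i$.

For each $x\in K'$, the output path of $\zeta_{g_0}(\cdot;x)$ on $[0,1]$ comes within $2\rho$ of some tail with probability at most $\eta$. By Fubini's theorem, we can fix $\boldsymbol\pi$ so that this happens only for a set of $x$ of measure at most $\eta$. Call the other points of $K'$ *good*. They have measure greater than $1-3\eta$.

Let $\kappa_j$ be given by Lemma 4.3. Let $\psi_i$ and $\vartheta$ be Lipschitz functions with values in $[0,1]$. We take $\psi_i=1$ on $W_i$ and $\psi_i=0$ on the other sets $W_{i'}$. We take $\vartheta=1$ on $[0,\rho]$ and $\vartheta=0$ on $[2\rho,\infty)$. Define
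$$\chi_j(\zeta)=\max\big\{\vartheta(\operatorname{dist}(y,\mathcal T_j)),\ \psi_{i(j)}(\zeta)\,\vartheta(\operatorname{dist}(y,\mathcal H_j))\big\},\qquad g=g_0+\sum_j\chi_j\,(\kappa_j-g_0).$$
The supports of the $\chi_j$ are disjoint, so $g$ is a plant.

*Step 4: reaching the tube.* Let $x\in K_i'$ be good, with outlet $o=o_j$, and put $\hat u=u/|u|$. Along the trajectory of $g_0$, (8) gives
$$|y(t)-o+\alpha\hat u|\le\omega(\alpha+\rho),\qquad \alpha:=|u|(t_x-t),\quad 0\le t\le t_x.$$
Since $|y(0)-o|>4\rho$, there is a time $t'\ge0$ with $\alpha=3\rho$. We claim that all cut-offs vanish on this trajectory up to $t'$.

- The tails are more than $2\rho$ away, because $x$ is good.
- The heads of other pieces are switched off by the functions $\psi$.
- The other heads of piece $i$ are at least $D/2>2\rho$ away.
- We have $\hat u^\top(y-o)<-2\rho$ on the trajectory, whereas $\hat u^\top(\bar y_j-o)\ge0$ on $\mathcal H_j$.

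Thus $\zeta_g=\zeta_{g_0}$ up to $t'$.

For $\zeta\in W_i$ with $|y-o|\le4\rho$, the value $g(\zeta)$ is a convex combination of $g_0$ and $\kappa_j$, so it is within $2\epsilon$ of $d^*$. By (8), the trajectory of $g$ therefore satisfies
$$|y(t)-o-(\alpha'-3\rho)\hat u|\le10\omega\rho\qquad\text{for }\alpha':=|u|(t-t')\in[0,6\rho].$$
This bound also keeps $y$ inside the ball of radius $4\rho$ on which it was derived.

Since $|\dot{\bar y}_j(0)-u|\le\omega|u|$, the function $\dot{\bar y}_j(0)^\top(y-o)$ changes sign on this interval. At a zero $t''\le2t_c$, we have $|\alpha'-3\rho|\le20\omega\rho$. Hence
$$|y(t'')-o|\le30\omega\rho=\tfrac12\rho e^{-T}.$$

*Step 5: following the tube.* The points $\zeta_g(t'';x)$, $\bar\zeta_j(0)$ and $x$ lie in $U_i$. Lemma 4.3 therefore applies to the solution under $\kappa_j$ that starts at time $t''$.

At time $t''+t$, its output is within $\rho$ of $\bar y_j(\theta)$ for some $\theta\ge t/2$. If $\theta\ge t_h$, the tail term gives $\chi_j=1$. Otherwise $t''+t\le4t_c$, the state is in $W_i$, and the head term gives $\chi_j=1$. This solution is thus the trajectory of $g$, and
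$$|\zeta_g(t''+t;x)-\bar\zeta_j(t)|\le\eta,\qquad 0\le t\le T.$$
Removing the time shift costs at most $Mt''\le\eta$. By Step 1, $|\zeta_g(t;x)-\zeta(t;x,d_x)|\le4\eta$ on $[0,T]$ for every good $x$.

Finally, convolve $g$ with a narrow Gaussian. The result is real-analytic and Lipschitz, takes values in $\Delta$, and is uniformly close to $g$. By Gronwall's inequality, the trajectories change by less than $\eta$. ∎

### Proof of Theorem 5.1

The property that $\phi$ is positive somewhere before a given time is open with respect to the held sample and the trajectory. Hence $\tau_d^+$, $\tau_g^+$ and $\tau^+$ are upper semicontinuous, and so Borel.

Fix $l\ge1$ and a dense sequence in $L^1([0,l+1];\Delta)$. If $\tau^+(x)\le l$, let $d_x$ be the first member with $\tau^+_{d_x}(x)<\tau^+(x)+1/l$. It exists by openness. For other $x$, let $d_x$ be the first member of the sequence.

Apply Theorem 4.5 with $\eta=2^{-j}$. By the Borel–Cantelli lemma, the resulting trajectories converge uniformly to the prescribed ones as $j\to\infty$, for almost every $x$. By openness, one of these plants, which we call $g_l$, satisfies
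$$\nu\{\tau^+\le l,\ \tau^+_{g_l}\ge\tau^++1/l\}<2^{-l}.$$
Item 1 follows from the Borel–Cantelli lemma and (2). Items 2 and 3 follow from item 1, (2) and dominated convergence.

For the last claim, write $\tau_{[c]},\tau^+_{[c]}$ for the worst-case times of $\phi-c$. For $c'<c$,
$$\tau^+_{[c']}\le\tau_{[c]}\le\tau^+_{[c]}.$$
The function $c\mapsto\int\exp(-\tau^+_{[c]})\,d\nu$ is monotone, so it has at most countably many discontinuities. At every other $c>0$, letting $c'\uparrow c$ gives $\tau_{[c]}=\tau^+_{[c]}$ almost everywhere. ∎

### Proof of Theorem 5.2

For $N=1$ this is Theorem 4.5, so let $N\ge2$. We use (3), (4) and Lemma 4.1 with $k=n$ and $y=\zeta$. As before, $\eta<1$ and fixed multiples of $\eta$ suffice. By Gronwall's inequality and induction on the samples, a clean run is stable under small changes of its initial state and small $L^1$ changes of its signal. It remains clean, keeps its sampling instants, and changes little.

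*Step 1: reduction to finitely many pieces.* Choose a compact set $K$ of states with clean prescribed runs, such that $\nu(K)>1-\eta$ and $d_x$ is continuous on $K$. For $x^*\in K$, approximate $d_{x^*}$ by a Lipschitz signal $d^*$ valued in $\operatorname{int}\Delta$. We may assume that its run $\zeta^*$ is clean, has the prescribed instants $t_1,\dots,t_N$, and is within $\eta$ of the prescribed run. There is an $r\in(0,\eta)$ with two properties.

(a) The prescribed runs from points of $K$ within $r$ of $x^*$ have the same instants and are within $2\eta$ of $\zeta^*$.

(b) Let $t_a\in[t_1/2,t_1]$, $|x-x^*|<r$ and $|p-\zeta^*(t_a)|<2r$. Then a signal, depending continuously on $(x,p)$, steers $x$ to $p$ in time $t_a$ with held sample $x$, and keeps the trajectory within $\eta$ of $\zeta^*$. This remains true when any $\pi\in\Pi$ with $|\pi|\le r$ and $y_\pi(t_a)=0$ is added to the virtual input.

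For (b), add the minimum-energy correction for $(A,B)$ to the virtual input of $\zeta^*$, and use (4). The controllability Gramian is uniformly invertible for these $t_a$.

Cover $K$ by finitely many such balls, and partition it into Borel pieces $K_i$, each inside one ball. The objects $\zeta^*,d^*,r,t_l$ depend on the piece.

*Step 2: a plant for finitely many runs.* Call $(\zeta,d)$ *non-reversing for $x$* if the segment joining $F(\zeta,x,d)$ to $F(\zeta,\zeta,d)$ does not contain $0$. These are the velocities just before and after a sample. In that case, some linear functional is positive on both.

Fix $x$, and let $v=V(\zeta,x,d)$. We claim that the condition holds for almost every $(\zeta,v)$. If some chain has length at least two, the two velocities share a component that equals a coordinate of $\zeta$. Otherwise, they are $v$ and $v+a(\zeta,\zeta)-a(\zeta,x)$, and failure confines $v$ to a segment. This proves the claim. Since $b$ is onto, the condition also holds for almost every $(\zeta,d)$.

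We now construct runs $\zeta_i$ on $[t_1,t_N]$, with signals $d_i$. By Fubini's theorem, choose $(\zeta_i(t_1),d_i(t_1))$ close to $(\zeta^*(t_1),d^*(t_1))$ and non-reversing for $\nu$-almost every $x$. Choose the starting points $\zeta_i(t_1)$ distinct.

On $[t_l,t_{l+1}]$, use (4) with held sample $\zeta_i(t_l)$ and $d^1=d^*+d_i(t_l)-d^*(t_l)$. Take a polynomial $v$ close to the virtual input of $\zeta^*$, with
$$v(t_l)=V(\zeta_i(t_l),\zeta_i(t_l),d_i(t_l)).$$
This keeps $d_i$ continuous at $t_l$. Perturb $v$ by Lemma 4.1, with time origin $t_l$. On $(t_l,t_{l+1}]$, the new arc is then injective, has non-zero velocity, and avoids all starting points and earlier arcs. By item 1 of that lemma, its final pair can also be made non-reversing for $\zeta_i(t_l)$. With sufficiently small perturbations, each $\zeta_i$ is a clean run with the required instants, within $r$ of $\zeta^*$.

The curves $\zeta_i$ are injective and pairwise disjoint. They are locally bi-Lipschitz, including at the sampling instants by the non-reversing property. Hence they are bi-Lipschitz. Let $\Gamma$ be their union. The formula $g_1(\zeta_i(t)):=d_i(t)$ defines a Lipschitz map on $\Gamma$, which we extend to a plant $g_1$.

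*Step 3: the first interval.* For $x\in K_i$, let $\hat\zeta_x$ solve $\dot\zeta=F(\zeta,x,g_1(\zeta))$ backwards from $\hat\zeta_x(t_1)=\zeta_i(t_1)$. For almost every $x$, the linear functional from Step 2 shows that $\hat\zeta_x(t)\notin\Gamma$ for all $t<t_1$ close to $t_1$. For each piece, fix $t_a\in[t_1/2,t_1)$ so close to $t_1$ that:

- $|\hat\zeta_x-\zeta^*|<2r$ on $[t_a,t_1]$, for all $x\in K_i$;
- $\hat\zeta_x(t_a)\notin\Gamma$, except on a set of total measure less than $\eta$.

By (b), steer $x$ to $\hat\zeta_x(t_a)$, and then follow $\hat\zeta_x$ until $t_1$. We call this the *target path* of $x$. By Lemma 4.1 and Fubini's theorem, one perturbation $\pi$ per piece makes almost all target paths avoid $\Gamma$ on $(0,t_a)$. Moreover, $\nu(\Gamma)=0$. Hence there is a $\rho\in(0,\eta)$ such that, outside a subset of $K$ of measure less than $2\eta$, the target paths avoid $\mathcal N_{2\rho}(\Gamma)$ on $[0,t_a]$.

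*Step 4: gluing.* By Gronwall's inequality and cleanness, there is an $\epsilon\in(0,\eta)$ with the following property. Suppose that a plant is within $2\epsilon\operatorname{diam}\Delta$ of $g_1$ on $\mathcal N_\rho(\Gamma)$. Then each of its runs that samples within $\epsilon$ of $\zeta_i(t_1)$ at time $t_1$ has the later instants of $\zeta_i$, and stays within $\rho$ of $\zeta_i$.

Let $\lambda:\mathbb R^n\to[\epsilon,1]$ be Lipschitz, equal to $\epsilon$ on $\mathcal N_\rho(\Gamma)$ and to $1$ outside $\mathcal N_{2\rho}(\Gamma)$. Substitute
$$d=(1-\lambda(\zeta))g_1(\zeta)+\lambda(\zeta)d',\qquad d'\in\Delta,$$
in (1). The new system satisfies Assumption 1, with $b$ replaced by $\lambda b$. The retained target paths solve it: take $d'=d$ on $[0,t_a]$ and $d'=g_1(\hat\zeta_x)$ on $[t_a,t_1]$. Complete this assignment by a constant at later times and at all other states.

Theorem 4.5, with horizon $\bar\tau$ and accuracy $\epsilon/2$, gives a plant $g'$ for the new system. Put
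$$g=(1-\lambda)g_1+\lambda g'.$$
On $\mathcal N_\rho(\Gamma)$, we have $|g-g_1|\le\epsilon\operatorname{diam}\Delta$. Outside a set of measure $4\eta$, the run of $g$ is within $\epsilon/2$ of the target path up to $t_1$. It therefore follows $\zeta_i$ afterwards. By (a), it has the prescribed instants and is within $5\eta$ of the prescribed run. The factor two of slack in both tolerances allows Gaussian smoothing, as in Theorem 4.5. ∎

### Proof of Proposition 6.1

The suprema equal to $1$ follow from (5), since these systems are of type I.

Suppose that the scheme is late at $x\in\mathcal S$ along some solution of (6). Then $\phi>0$ at a time $t<2+2\delta$, and $|w|\le t$ gives
$$t\ge-\hat x^\top w\ge2-O(\delta).$$
Hence $\int_0^t|d+\hat x|^2\le2t+2\hat x^\top w=O(\delta)$. By the Cauchy–Schwarz inequality, there is an absolute constant $C$ such that
$$|\zeta(s)-(1-s)\hat x|\le C\sqrt\delta,\qquad 0\le s\le2. \tag{9}$$

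*Item 1.* Let $n=2$, and let the scheme be late at $x$ and $x'$ for the same plant. Put $X=[\hat x,\,-\hat x']$ and suppose that $|\det X|\ge16C\sqrt\delta$. Then $X^{-1}$ maps vectors of norm at most $2C\sqrt\delta$ into the disc of radius $1/4$.

By (9), the equation $\zeta_g(1-\alpha;x)=\zeta_g(1-\alpha';x')$ has the form $X(\alpha,\alpha')^\top=R(\alpha,\alpha')$, with $R$ continuous and $|R|\le2C\sqrt\delta$. Brouwer's theorem gives a solution in that disc. Both trajectories solve the same autonomous equation, so they also agree $3/4$ time units later. By (9), the point $(\alpha-\frac34,\alpha'-\frac34)$ then lies in the same disc, which is impossible.

All late states therefore lie within an angle $O(\sqrt\delta)$ of one line through the origin.

*Item 2.* Suppose that (9) holds on the whole unit sphere, for a plant with flow $\Phi_s$. Let $\mathbb B$ be the closed unit ball. The compact set $\Phi_s(\mathbb B)$ has boundary $\Phi_s(\partial\mathbb B)$, so it lies in the ball of radius $|1-s|+C\sqrt\delta$. Thus $\Phi_{1/2}(\mathbb B)\subset\mathbb B$, and
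$$\Phi_{3/2}(\mathbb B)\subset\Phi_1(\mathbb B)\subset C\sqrt\delta\,\mathbb B.$$
For small $\delta$, this contradicts (9) at $s=3/2$.

Now suppose that $p(g_l)\to1$ for plants with a common Lipschitz bound. A subsequence converges locally uniformly to a plant. This plant satisfies (9) almost everywhere on $\mathcal S$, and hence on the unit sphere by continuity. We have just shown that this is impossible.

*Item 3.* The flow of $\dot\xi=\zeta$, $\dot\zeta=g(\xi)$ preserves volume. By (9), at time $1$ it maps the late states into $\{|\xi|\le4,\ |\zeta|\le C\sqrt\delta\}$, which has volume $O(\delta^{n/2})$. The set of initial states has volume of order $\delta$, and the claim follows. ∎
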